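# Limits of Stability and Frequency Regulation for Inverters with Capacitive Inertia and a Delayed DC Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** One control law locally stabilizes all lossless networks of inverters with capacitive inertia, provided that the DC sources respond instantly. We determine how much of this result survives, in the same phasor model, when the sources have a known delay $\tau>0$. We allow any fixed (non-adaptive), smooth, time-invariant controller that acts through the DC sources, including centralized ones. For identical and equally loaded inverters, no such controller handles arbitrarily stiff lines unless at least half of the DC power is dissipated. At higher efficiency we characterize exactly the threshold $\Omega_c$ on the swing frequencies that one controller can cover. Two inverters and one unknown line give the obstruction, and a decentralized controller reaches any value below $\Omega_c$ on all topologies. If $a$ is the growth rate of an uncontrolled inverter, then as $a\tau\downarrow0$,

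$$\Omega_c\tau=\ln\frac1{a\tau}+\frac32\ln\ln\frac1{a\tau}+\ln(8\sqrt{2\pi})+o(1).$$

The same asymptotic law holds for unequal inverters with growth rates in $[0,a]$, and when frequency regulation and optimal power sharing are also required.

## I. Introduction

Virtual inertia relies on AC measurements and therefore arrives late. An *inverter with capacitive inertia* (ICI) avoids this delay by making its frequency proportional to its DC voltage, so that the DC capacitor acts as a rotor [2]. Monshizadeh, De Persis, Stegink, Monshizadeh and van der Schaft [1] designed primary and secondary controllers for networks of ICIs with constant power loads. They proved local stability of secure operating points with no upper bound on the line susceptances and with arbitrarily small DC losses.

Their controllers command a DC current that varies inversely with the DC voltage. This cancels the negative incremental conductance of a constant power load, a familiar cause of instability [3]. The cancellation needs a source that reacts instantly, and real sources have a response time [4]. We ask whether another controller can restore the guarantee of [1] when the source is delayed.

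Given controllers with delay have been analyzed in power networks, for example in [5]. The closest work on design is that of Pates and Mallada [6], who give a decentralized sufficient condition for stability of all networks with bounded susceptances. We ask instead when no controller exists. Limits of this kind are classical for an unknown gain [7] and for an unknown delay [8], [9]. Here the delay is known and the swing frequency is unknown. To our knowledge, neither the resulting threshold nor its asymptotics has been determined.

We prove the following for fixed, smooth, time-invariant controllers.

- For ICIs with a common growth rate $a>0$ on any graph, we bound explicitly the range of swing frequencies that one controller tolerates when an unloaded line is uncertain (Theorem 1).
- For a common growth rate we find the exact threshold $\Omega_c$. It is finite precisely when the efficiency exceeds $1/2$, and communication does not increase it (Theorem 2).
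- We derive the logarithmic law in the abstract. It is attained for all growth rates in $[0,a]$, and up to an additive $\ln2$ for all growth rates at most $a$ (Theorem 3).
- Distributed secondary control can be added at no further cost (Theorem 4).

Several tools are borrowed. The conformal treatment of an uncertain gain is due to Tannenbaum [7], and the reduction of a delay to an operator on a finite interval follows [10]. Lemma 1 is a version of Krein's extension theorem (see [11]). The common multiplier in Lemma 3 is the idea of [6]. Lemma 5 is a weighted relative of Fuchs's estimate for band-limited functions [12], and Theorem 1 uses the Kaiser window [13].

Section II treats a single inverter, Section III treats networks, and Section IV evaluates the bounds on the data of [1].

**Notation.** For a vector $x$, $[x]$ is the corresponding diagonal matrix, and $\mathbb 1$ is the all-ones vector. The imaginary unit is $\mathrm j$, the conjugate transpose is $x^{\mathsf H}$, and $\mathbb C_+$ is the open right half-plane. The Laplace transform of $f$ is $\hat f$. We write $\mathcal D$ for the real smooth functions on $[0,\infty)$ with bounded support. The Bessel functions are $\mathsf J_0,\mathsf J_1$, and $I_0$ is the modified Bessel function.

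## II. Single Inverter with a Delayed DC Source

### A. Model

With a source delay $\tau>0$, the model of [1] reads

$$J\dot\omega=-D\omega-\frac{P_{\rm ac}}{\omega}+u(t-\tau).$$

Here $\omega=\kappa v_{\rm dc}$, $\kappa=\omega^*/v^*_{\rm dc}$, $J=C_{\rm dc}/\kappa^2$ and $D=G_{\rm dc}/\kappa^2$. The commanded DC current is $\kappa u$.

Linearize at $\omega=\omega^*$, $P_{\rm ac}=\bar P$ and $\bar u=D\omega^*+\bar P/\omega^*$. Marking deviations by a tilde and setting $p=\tilde P_{\rm ac}/(J\omega^*)$, we get

$$\dot{\tilde\omega}=a\tilde\omega-p+J^{-1}\tilde u(t-\tau),\qquad a=\frac{\bar P-G_{\rm dc}v_{\rm dc}^{*2}}{C_{\rm dc}v_{\rm dc}^{*2}}.\tag{1}$$

We call $a$ the *growth rate*. For $\bar P>0$ the efficiency is $\bar P/(\bar P+G_{\rm dc}v_{\rm dc}^{*2})$, so $a>0$ exactly when the efficiency exceeds $1/2$.

### B. Positivity over One Delay Interval

A controller cannot alter the first $\tau$ seconds of the response to a disturbance. The following notion captures this constraint.

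A *symbol* is a function $W=1+\hat w$ whose kernel $w$ is real, smooth and exponentially bounded on $[0,\infty)$. We write $W\equiv W'$ if the kernels agree on $[0,\tau]$. This relation respects products and inverses. For complex $f\in L^2(0,\tau)$, let

$$\mathcal Q_W(f)=\operatorname{Re}\int_0^\tau\bar f\,(f+w*f)\,dt .$$

We call $W$ *$\tau$-positive* if $\mathcal Q_W(f)>0$ for all $f\ne0$.

The map $f\mapsto f+w*f$ is invertible, so $W$ is $\tau$-positive if and only if $1/W$ is. The convolution is compact, so $\tau$-positivity persists under small changes of $w$ in $L^1(0,\tau)$. Whenever $e^{-\sigma t}w\in L^2(0,\infty)$, Parseval's identity gives

$$\operatorname{Re}\int_0^\tau e^{-2\sigma t}\bar f\,(f+w*f)\,dt=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}W(\sigma+\mathrm j\nu)\,|\hat f(\sigma+\mathrm j\nu)|^2d\nu.\tag{2}$$

**Lemma 1.** *If $W$ is $\tau$-positive, there is a symbol $W'\equiv W$ with kernel in $\mathcal D$ and $\inf_{\overline{\mathbb C}_+}\operatorname{Re}W'>0$.*

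*Proof.* As $W'\equiv W$ ranges over the symbols with kernel in $\mathcal D$, the functions $\operatorname{Re}W'(\mathrm j\nu)$ form an affine set of even continuous functions on $[-\infty,\infty]$. Suppose that none is strictly positive. The Hahn–Banach theorem then gives an even probability measure $\mu$ with $\int\operatorname{Re}W'\,d\mu\le0$ for all of them.

Any test function supported in $(\tau,\infty)$ can be added to the kernel. Hence the Fourier transform of $\mu|_{\mathbb R}$ vanishes outside $[-\tau,\tau]$. So $\mu|_{\mathbb R}$ has a nonnegative integrable density that is entire of exponential type at most $\tau$. Such a density equals $|\hat f(\mathrm j\nu)|^2/2\pi$ for some $f\in L^2(0,\tau)$, by the factorization and Paley–Wiener theorems [14].

It follows that $\int\operatorname{Re}W'\,d\mu=\mu(\{\pm\infty\})+\mathcal Q_W(f)>0$, a contradiction. The minimum principle extends positivity from the axis to $\overline{\mathbb C}_+$. ∎

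### C. Primary Control

Consider the local controller

$$u=\bar u-J\,K(s)(\omega-\omega^*),\tag{3}$$

where $K=K_n/K_d$ is proper, real rational, in lowest terms, and minimally realized. For $\Omega>0$ and $b\in\mathbb R$, define the symbol

$$F_b(s)=\sqrt{\frac{s(s-b)}{s(s-b)+\Omega^2}},\qquad F_b(\infty)=1 .$$

A *multiplier* is a symbol $\Pi$ with kernel in $\mathcal D$ and $\inf_{\overline{\mathbb C}_+}\operatorname{Re}\Pi>0$.

**Lemma 2.** *Let $\Pi$ be a multiplier such that $\Pi/F_b^2$ is $\tau$-positive. Then there is a $K$ such that, with $Z=1/(s-b+e^{-s\tau}K)$:*

*(a) $(s-b)K_d+e^{-s\tau}K_n$ has no zero in $\overline{\mathbb C}_+$;*

*(b) $Z(0)>0$;*

*(c) $\operatorname{Re}\big(\Pi\,(1+\Omega^2Z/s)\big)$ has a positive infimum on $\overline{\mathbb C}_+\setminus\{0\}$.*

*Proof.* Let $W\equiv\Pi+\Omega^2\Pi/(s(s-b))$ be given by Lemma 1. Write $\Pi=1+\hat h$ and $W-\Pi=\Omega^2\hat d$ with $d\in\mathcal D$. Then $d(0)=0$, $d'(0)=1$, and $d''-bd'=h$ on $[0,\tau]$. Hence $\Pi-s(s-b)\hat d=e^{-s\tau}\hat y$ for some $y\in\mathcal D$. The functions $X=\hat d/\Pi$ and $Y=\hat y/\Pi$ satisfy

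$$s(s-b)X+e^{-s\tau}Y=1,\qquad\Pi\,(1+\Omega^2X)=W .$$

Both $(s+1)^2X$ and $Y$ are analytic in $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$, with values $1$ and $0$ at infinity. Approximate them uniformly by stable real rational functions $(s+1)^2X_1$ and $Y_1$ with the same values at infinity. Put $U_0=s(s-b)X_1+e^{-s\tau}Y_1$. For close approximations we have, on $\overline{\mathbb C}_+$,

$$|U_0-1|\le\tfrac14,\qquad\inf\operatorname{Re}\big(\Pi\,(1+\Omega^2X_1/U_0)\big)>0 .$$

For small $\delta>0$ define

$$Z_\delta=sX_1+\frac{\delta}{(s+1)^2},\qquad K=\frac{Y_1}{Z_\delta},\qquad U_\delta=(s-b)Z_\delta+e^{-s\tau}Y_1 .$$

The function $K$ is proper because $sZ_\delta\to1$ at infinity. Also $U_\delta=U_0+O(\delta)$ uniformly, so $|U_\delta-1|\le\frac12$.

By coprimeness, $(Y_1,Z_\delta)$ equals $(K_n,K_d)$ times a rational function without poles in $\overline{\mathbb C}_+$. Since $U_\delta\ne0$, this proves (a). Next, $Z=Z_\delta/U_\delta$ gives $Z(0)=\delta/U_\delta(0)>0$, which is (b). Finally,

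$$\Pi\Big(1+\frac{\Omega^2Z}s\Big)=\Pi\Big(1+\frac{\Omega^2X_1}{U_\delta}\Big)+\delta\Omega^2\frac{R_\delta(s)}s,\qquad R_\delta=\frac{\Pi}{(s+1)^2U_\delta}.$$

The function $R_\delta$ is analytic and bounded, uniformly in small $\delta$, on the union of $\overline{\mathbb C}_+$ and a fixed disc around $0$. Thus $R_\delta(s)/s=R_\delta(0)/s+O(1)$. Since $R_\delta(0)>0$ and $\operatorname{Re}(1/s)\ge0$, (c) holds for small $\delta$. ∎

## III. Network of Inverters with Delayed DC Sources

### A. Model

Consider a connected graph with $n$ nodes, $m$ lines and incidence matrix $B\in\mathbb R^{n\times m}$. The line weights $\gamma_k=|V_i||V_j|/X_{ij}$ form the diagonal matrix $\Gamma$. With delayed sources, the network model of [1] is

$$\dot\eta=B^\top\omega,\qquad J\dot\omega=u(t-\tau)-[\omega]^{-1}P_{\rm ac}-D\omega,\qquad P_{\rm ac}=P_\ell+B\Gamma\sin\eta,$$

where $\eta\in\operatorname{im}B^\top$. As in [1], the operating point $(\bar\eta,\mathbb 1\omega^*)$ is always assumed secure, meaning $\bar\eta\in(-\frac\pi2,\frac\pi2)^m$. Its injections are $\bar P=P_\ell+B\Gamma\sin\bar\eta$.

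Let $M=\omega^*J$ and $L=B\Gamma[\cos\bar\eta]B^\top$. In the linearization, node $i$ obeys (1) with growth rate $a_i$, and $p=M^{-1}L\theta$ whenever $\tilde\eta=B^\top\theta$. The eigenvalues of $M^{-1}L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We call $\sqrt{\lambda_l}$ the *swing frequencies*.

An *admissible controller* is a system

$$\dot\zeta(t)=\Phi(\zeta_t,y_t),\qquad u(t)=\Psi(\zeta_t,y_t),\qquad y=(\eta,\omega,P_{\rm ac}),$$

together with an equilibrium state $\bar\zeta$ that produces $\bar u$ at the operating point. Here $\zeta(t)$ has any finite dimension, and $\Phi,\Psi$ are $C^1$ functionals of the continuous histories $\zeta_t,y_t$ over a finite window.

This class contains the controllers of [1], predictors and centralized state feedback. Further source dynamics, such as a lag, can be absorbed into it. The state $\bar\zeta$ is part of the controller, so adaptive schemes that settle at a different state for each network are not covered.

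The closed loop is a retarded functional differential equation. Its equilibrium is locally exponentially stable if no characteristic root lies in $\overline{\mathbb C}_+$, and unstable if a root lies in $\mathbb C_+$ [15, Ch. VII].

**Lemma 3.** *Let each ICI use (3), with $K_i$ from Lemma 2 for $b=a_i$ and common $\Pi$ and $\Omega$. If $\lambda_n\le\Omega^2$, the operating point is locally exponentially stable.*

*Proof.* Consider a solution of the linearization proportional to $e^{st}$, with $s\in\overline{\mathbb C}_+$. By (a), $\tilde\omega_i=-Z_i(s)p_i$, and all states of node $i$ vanish if $p_i=0$. Since $p=0$ also forces $\tilde\eta=0$, it suffices to show $p=0$.

If $s\neq0$, take $\theta=\tilde\omega/s$. Then

$$\sum_iM_i|p_i|^2\Big(1+\frac{\Omega^2Z_i}s\Big)=\theta^{\mathsf H}(LM^{-1}L-\Omega^2L)\theta\le0.\tag{4}$$

Multiply by $\Pi(s)$ and take real parts. Property (c) gives $p=0$.

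If $s=0$, then $\tilde\omega=\mathbb 1\omega_0$ and $0=\sum_iM_ip_i=-\omega_0\sum_iM_i/Z_i(0)$. By (b), $\omega_0=0$ and $p=0$. ∎

### B. A Bound for Every Controller

Let line $k$ be unloaded, that is, $\bar\eta_k=0$. Its weight $\gamma$ can then vary in an interval $[\gamma_-,\gamma_+]\subset[0,\infty)$ without moving the operating point. Fix an admissible controller. Let $\chi_\gamma$ be the characteristic function of the closed loop and $\chi^0_\gamma$ that of the uncontrolled network. Define

$$\rho=\chi_{\gamma_-}/\chi_{\gamma_+},\qquad\rho_0=\chi^0_{\gamma_-}/\chi^0_{\gamma_+}.$$

**Lemma 4.** *Suppose that $\chi_\gamma$ has no zero in $\mathbb C_+$ for any $\gamma\in(\gamma_-,\gamma_+]$. Then $\rho$ is analytic in $\mathbb C_+$, omits $(-\infty,0]$ there, and satisfies*

$$\rho(s)=\rho_0(s)\big(1+O(e^{-\tau\operatorname{Re}s}/|s|)\big)\qquad\text{as }|s|\to\infty\text{ in }\mathbb C_+.\tag{5}$$

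*Proof.* The characteristic matrix has the form $\Delta^0_\gamma+e^{-s\tau}\Delta^1_\gamma$, with $\Delta^0_\gamma=sI+O(1)$ and $\Delta^1_\gamma=O(1)$ in $\mathbb C_+$. Here $\Delta^0_\gamma$ describes the loop with the input of the network disconnected. It is block triangular, and its determinant is $\chi_\gamma^0$ times a factor independent of $\gamma$. This gives (5).

The weight enters the linearization, including the measurements, only through the scalar $\gamma\tilde\eta_k$. It is therefore a rank-one perturbation, and $\chi_\gamma$ is affine in $\gamma$. By Hurwitz's theorem, $\chi_{\gamma_-}$ also has no zero in $\mathbb C_+$. If $\rho(s)=-c<0$, the convex combination $(\chi_{\gamma_-}+c\chi_{\gamma_+})/(1+c)$ vanishes at $s$, contrary to the hypothesis. ∎

**Theorem 1.** *Suppose that $a_i=a>0$ for all $i$, that line $k$ is unloaded, and that $\lambda_2(\gamma_-)\ge a^2/4$. Put $\nu_l^\pm=\sqrt{\lambda_l(\gamma_\pm)-a^2/4}$. If one admissible controller makes the operating point Lyapunov stable for all $\gamma\in[\gamma_-,\gamma_+]$, then every mode $l\ge2$ with $\nu_l^+>\nu_l^-$ satisfies*

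$$\frac{I_0(x)-1}{x}\le\frac{2\pi\sqrt{\lambda_l(\gamma_+)}}{a},\qquad x=\frac{\tau(\nu_l^+-\nu_l^-)}2.\tag{6}$$

*Proof.* We have $\chi_\gamma^0=(s-a)\prod_{q\ge2}\big(s(s-a)+\lambda_q(\gamma)\big)$. The eigenvalues are nondecreasing in $\gamma$, so all zeros of the product lie on $\operatorname{Re}s=a/2$. The argument of Lemma 4 shows that $\rho_0$ omits $(-\infty,0]$ for $\operatorname{Re}s>a/2$. There $R=\log\rho_0-\log\rho$ is analytic, with $|\operatorname{Im}R|<2\pi$.

With $z=s-a/2$,

$$\arg\rho_0=\sum_{q\ge2}\Big(\arg\big(z^2+(\nu_q^-)^2\big)-\arg\big(z^2+(\nu_q^+)^2\big)\Big).$$

For $\operatorname{Im}z>0$ every term is nonnegative. The term $q=l$ tends to $\pi$ as $z\to\mathrm j\nu$ with $\nu\in(\nu_l^-,\nu_l^+)$.

On the other hand, $\sqrt\rho$ is positive real by Lemma 4. Every positive real function $F$ satisfies $|\arg F(s)|\le|\arg s|$ in $\mathbb C_+$ [16]. For $\nu\in(\nu_l^-,\nu_l^+)$ we obtain

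$$\liminf_{\sigma\downarrow a/2}\operatorname{Im}R(\sigma+\mathrm j\nu)\ge\pi-2\arctan\frac{2\nu_l^+}{a}=2\arcsin\frac a{2\sqrt{\lambda_l(\gamma_+)}}\ge\frac a{\sqrt{\lambda_l(\gamma_+)}}.\tag{7}$$

Now let

$$\psi(\nu)=\frac{\sin^2\big(\frac x2\sqrt{r^2-1}\big)}{r^2-1},\qquad r=\frac{2\nu-\nu_l^+-\nu_l^-}{\nu_l^+-\nu_l^-}.$$

This function is entire, nonnegative on $\mathbb R$, and $O\big(e^{\tau|\operatorname{Im}\nu|}/(1+|\nu|^2)\big)$. By (5), closing the contour in $\operatorname{Re}s\ge\sigma$ gives $\int_{\mathbb R}R(\sigma+\mathrm j\nu)\psi(\nu)\,d\nu=0$ for each $\sigma>a/2$. Taking imaginary parts and using (7) with Fatou's lemma yields

$$\frac a{\sqrt{\lambda_l(\gamma_+)}}\int_{|r|<1}\psi\,dr\le2\pi\int_{|r|>1}\psi\,dr .$$

The two integrals satisfy

$$\int_{|r|<1}\psi\,dr\ge\int_{-1}^1\frac{\sinh^2(\frac x2\sqrt{1-r^2})}{\sqrt{1-r^2}}\,dr=\frac\pi2\big(I_0(x)-1\big),$$

$$\int_{|r|>1}\psi\,dr\le2\int_0^\infty\frac{\sin^2(xt/2)}{t^2}\,dt=\frac{\pi x}2 .$$

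This proves (6). ∎

The left side of (6) grows exponentially in $x$. As a swing frequency increases, its tolerable absolute uncertainty grows at most logarithmically, so its tolerable relative uncertainty tends to zero.

### C. Primary Control

Take two identical ICIs with growth rate $a$, each supplying its own load $\bar P$. Join them by one line of weight $\gamma=\lambda J\omega^*/2$, and call this network $\mathcal N_\lambda$. Its line is unloaded and $\lambda_2=\lambda$. The next result shows that these networks are already the worst case.

**Theorem 2.** *For a growth rate $a$ and $\tau,\Omega>0$, the following are equivalent.*

*(i) One admissible controller makes the operating point of $\mathcal N_\lambda$ Lyapunov stable for all $\lambda\in(0,\Omega^2]$.*

*(ii) $F_a$ is $\tau$-positive.*

*(iii) For one proper rational $K$, the decentralized controller (3) gives local exponential stability on every network with all $a_i=a$ and $\lambda_n\le\Omega^2$.*

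*These statements hold if and only if $\Omega<\Omega_c$, for a number $\Omega_c(a,\tau)\in(0,\infty]$. Moreover, $\Omega_c<\infty$ if and only if $a>0$.*

*Proof.* Assume (i). Lemma 4 applies with $\gamma_-=0$ and $\rho_0=F_a^2$. The function $F=\sqrt\rho$ has positive real part in $\mathbb C_+$, and $F-1=O(1/|s|)$ at infinity. By the Paley–Wiener theorem, $F=1+\hat w$ with $e^{-\sigma t}w\in L^2$ for every $\sigma>0$.

By (5), $e^{s\tau}(F-F_a)$ lies in the Hardy space $H^2$ of some right half-plane. Hence $w$ agrees almost everywhere on $[0,\tau]$ with the kernel of $F_a$. Choose $\nu_0$ such that $\operatorname{Re}F\ge\frac12$ for $|s|\ge\nu_0$. Letting $\sigma\downarrow0$ in (2) gives

$$\mathcal Q_{F_a}(f)\ge\frac1{4\pi}\int_{|\nu|>\nu_0}|\hat f(\mathrm j\nu)|^2d\nu .$$

This is positive for $f\ne0$ because $\hat f$ is entire. Thus (ii) holds.

Assume (ii). Lemma 1 gives a multiplier $\Pi\equiv F_a$. Then $\Pi/F_a^2\equiv1/F_a$ is $\tau$-positive, and Lemmas 2 and 3 give (iii). Clearly (iii) implies (i).

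By (i), the set of feasible $\Omega$ is closed under decreasing $\Omega$. By (ii), it is open and contains all small $\Omega$, since the kernel of $F_a$ is continuous in $\Omega$ and vanishes at $\Omega=0$. It is therefore an interval $(0,\Omega_c)$.

If $a\le0$, the constant input $\bar u$ leaves no characteristic root in $\mathbb C_+$. The derivation of (ii) used only this property, so $\Omega_c=\infty$. If $a>0$, apply Theorem 1 to $\mathcal N_\lambda$ with $\lambda\in[a^2/4,\Omega^2]$. Inequality (6) fails for large $\Omega$, so $\Omega_c<\infty$. ∎

### D. The Logarithmic Law

We now evaluate the threshold. The following lemma has two parameters so that it also covers unequal inverters.

**Lemma 5.** *Let $T=\Omega\tau$ and $a^*=8\sqrt{2\pi T}\,e^{-T}\Omega$. Fix $C>0$ and $\delta\in(0,1)$. For all sufficiently large $T$ and all $|b|,|c|\le Ca^*$, the symbol $F_b^2/F_c$ is $\tau$-positive if $|2b-c|\le(1-\delta)a^*$. It is not $\tau$-positive if $2b-c\ge(1+\delta)a^*$.*

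*Proof.* Rescale time so that $\Omega=1$ and $\tau=T$. All estimates below are uniform in $f$, $b$ and $c$.

*Step 1: expansion.* Let $\mathcal C$ be the closed curve at distance $1/T$ from the segment $[-\mathrm j,\mathrm j]$. On and outside $\mathcal C$ we have $|1/s|\le T$ and $|s/(s^2+1)|\le T$. On $\mathcal C$ we also have $|F_0|^2\le2T$. Since

$$F_b=F_0\Big(1-\frac bs\Big)^{1/2}\Big(1-\frac{bs}{s^2+1}\Big)^{-1/2},$$

the function $W=F_b^2/F_c$ is analytic on and outside $\mathcal C$ for large $T$. On $\mathcal C$,

$$W=F_0-\frac{2b-c}{2}\,(s^2+1)^{-3/2}+O(a^{*2}T^{5/2}).$$

The kernel of $W$ is $\frac1{2\pi\mathrm j}\oint_{\mathcal C}We^{st}ds$, and $|e^{st}|\le e$ on $\mathcal C$ for $0\le t\le T$. Therefore

$$\mathcal Q_W=\mathcal Q_0-(2b-c)\mathcal Q_1+O(a^{*2}T^{7/2})\|f\|^2.\tag{8}$$

Here $\mathcal Q_0=\mathcal Q_{F_0}$ and $\mathcal Q_1(f)=\operatorname{Re}\int_0^T\bar f\,(w_1*f)\,dt$, with the even function $w_1(t)=\frac12t\,\mathsf J_1(t)$.

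Put $\varphi(\nu)=e^{\mathrm j\nu T/2}\hat f(\mathrm j\nu)$ and $\beta=\sqrt{1-\nu^2}$. Then

$$\mathcal Q_0=\frac1{2\pi}\int_{|\nu|>1}\frac{|\nu|\,|\varphi|^2}{\sqrt{\nu^2-1}}\,d\nu,\qquad\mathcal Q_1=-\frac1{4\pi}\int_{-1}^1\frac\nu\beta\,\frac{d|\varphi|^2}{d\nu}\,d\nu.\tag{9}$$

The first formula is the limit $\sigma\downarrow0$ of (2), as the singularities of $F_0$ are integrable. The second follows from $\mathsf J_1=-\mathsf J_0'$ and $\mathsf J_0(t)=\frac1\pi\int_{-1}^1e^{\mathrm j\nu t}\beta^{-1}d\nu$.

*Step 2: change of variable.* Split $\varphi$ into even and odd parts, and write

$$\varphi(\nu)=E_0(\mu)+\nu E_1(\mu),\qquad\mu^2=\nu^2-1 .$$

Both $E_0$ and $E_1$ are even entire functions of exponential type at most $T/2$. Their cross term in $|\varphi|^2$ is odd in $\nu$ and drops out of (9). In particular,

$$\mathcal Q_0=\frac1{2\pi}\int_{\mathbb R}\big(|E_0|^2+(1+\mu^2)|E_1|^2\big)\,d\mu .$$

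By the Paley–Wiener theorem, $E_q(\mu)=\int_{-T/2}^{T/2}g_q(x)e^{\mathrm j\mu x}dx$ with even $g_q\in L^2$, for $q=0,1$. Hence $\mathcal Q_0\ge\|g_0\|^2+\|g_1\|^2$, with equality if $g_1=0$. For $|\nu|<1$, evenness gives

$$|E_q|^2=\iint g_q(x)\overline{g_q(y)}\cosh\big(\beta(x+y)\big)\,dx\,dy.\tag{10}$$

By the Cauchy–Schwarz inequality, $|\varphi|^2=O(e^T)\mathcal Q_0$ on $[-1,1]$. The weight of $\mathcal Q_0$ in (9) is at least $1$, so $\|f\|^2=O(e^T)\mathcal Q_0$. The error in (8) is thus $O(T^{9/2}e^{-T})\mathcal Q_0=o(1)\mathcal Q_0$.

*Step 3: the form $\mathcal Q_1$ is asymptotically of rank one.* Substituting (10) in (9) gives $\mathcal Q_1=\sum_q\iint g_q(x)\overline{g_q(y)}\,h_q(x+y)\,dx\,dy$, where

$$h_0(z)=\frac1{4\pi}\int_{-1}^1\frac{\nu^2}{\beta^2}\,z\sinh(\beta z)\,d\nu,$$

$$h_1(z)=\frac1{4\pi}\int_{-1}^1\Big(\frac{\nu^4}{\beta^2}\,z\sinh(\beta z)-\frac{2\nu^2}\beta\cosh(\beta z)\Big)d\nu .$$

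Laplace's method at $\nu=0$ shows that, as $|z|\to\infty$,

$$h_0(z)\sim\frac{e^{|z|}}{4\sqrt{2\pi|z|}},\qquad h_1(z)=O\big(e^{|z|}|z|^{-3/2}\big).$$

Write $r=T-|z|\in[0,T]$. The three functions $a^*h_0$, $a^*h_1$ and $4e^{-T}\cosh z$ are all $O(\sqrt{1+r}\,e^{-r})$. For fixed $r$ they tend to $2e^{-r}$, $0$ and $2e^{-r}$, respectively.

A kernel $h(x+y)$ on $[-T/2,T/2]^2$ has squared Hilbert–Schmidt norm $\int_{-T}^T(T-|z|)|h(z)|^2dz$. By dominated convergence, $a^*h_0-4e^{-T}\cosh$ and $a^*h_1$ tend to zero in this norm. Therefore

$$a^*\mathcal Q_1=4e^{-T}\Big|\int_{-T/2}^{T/2}g_0(x)\cosh x\,dx\Big|^2+o(1)\mathcal Q_0 .$$

Since $4e^{-T}\int_{-T/2}^{T/2}\cosh^2x\,dx\to1$, we have $a^*|\mathcal Q_1|\le(1+o(1))\mathcal Q_0$. For $g_0=\cosh$ and $g_1=0$ we have $a^*\mathcal Q_1=(1+o(1))\mathcal Q_0$. This choice comes from some $f\in L^2(0,T)$, because its $\varphi$ has type $T/2$ and is $O(1/|\nu|)$ on $\mathbb R$. Both claims now follow from (8). ∎

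For small $a\tau>0$, let $T^*$ be the larger root of $8\sqrt{2\pi}\,T^{3/2}e^{-T}=a\tau$. Then

$$T^*=\ln\frac1{a\tau}+\frac32\ln\ln\frac1{a\tau}+\ln(8\sqrt{2\pi})+o(1).$$

**Theorem 3.** *Fix $\delta>0$. The following hold whenever $a\tau>0$ is sufficiently small.*

*(i) If $\Omega\tau\ge T^*+\delta$, every admissible controller leaves $\mathcal N_\lambda$ unstable for some $\lambda\in(0,\Omega^2]$.*

*(ii) If $\Omega\tau\le T^*-\delta$, there are controllers (3) that give local exponential stability on every network with $\lambda_n\le\Omega^2$ and all $a_i\in[0,a]$. Each $K_i$ depends only on $a_i,a,\tau,\Omega$ and $\delta$.*

*(iii) If $\Omega\tau\le T^*-\ln2-\delta$, the conclusion of (ii) holds with all $a_i\in(-\infty,a]$.*

*In particular, $\Omega_c\tau=T^*+o(1)$ as $a\tau\downarrow0$.*

*Proof.* By monotonicity in $\Omega$, it suffices to treat equality in each case. If $\Omega\tau=T^*+t$ with $t$ fixed, then $a/a^*\to e^t$.

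(i) Lemma 5 with $b=c=a$ shows that $F_a$ is not $\tau$-positive. Apply Theorem 2.

(ii) For $b\in[0,a]$ we have $|2b-a|\le a$, so $F_b^2/F_a$ is $\tau$-positive by Lemma 5. The case $b=a$ and Lemma 1 give a multiplier $\Pi\equiv F_a$. Then $\Pi/F_b^2\equiv(F_b^2/F_a)^{-1}$ is $\tau$-positive for every $b\in[0,a]$. Apply Lemmas 2 and 3.

(iii) By (9) and Lemma 1, there is a multiplier $\Pi\equiv F_0$. For $b\in[0,a]$, Lemma 5 with $c=0$ shows that $F_0/F_b^2$ is $\tau$-positive, since $2a/a^*\to e^{-\delta}$. For $b<0$,

$$\frac{F_0}{F_b^2}=\frac{s+\Omega^2/(s-b)}{\sqrt{s^2+\Omega^2}}$$

is analytic in $\mathbb C_+$, with integrable singularities at $\pm\mathrm j\Omega$. Its real part at $s=\mathrm j\nu$ is

$$\frac{\Omega^2|b|}{(\nu^2+b^2)\sqrt{\Omega^2-\nu^2}}\quad(|\nu|<\Omega),\qquad\frac{|\nu|}{\sqrt{\nu^2-\Omega^2}}\Big(1-\frac{\Omega^2}{\nu^2+b^2}\Big)\quad(|\nu|>\Omega).$$

Both expressions are positive, so letting $\sigma\downarrow0$ in (2) gives $\tau$-positivity. Lemmas 2 and 3 complete the proof. ∎

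### E. Secondary Control

Let $Q=\operatorname{diag}(q_i)>0$ contain the generation cost coefficients. The optimal injections found in [1] are

$$\bar P=Q^{-1}\bar\xi,\qquad\bar\xi=\frac{\mathbb 1\mathbb 1^\top P_\ell}{\mathbb 1^\top Q^{-1}\mathbb 1}.$$

The injections of $\mathcal N_\lambda$ are optimal for $q_1=q_2$, so the impossibility results above also apply to secondary control. For the converse, we combine (3) with the distributed integrator of [1] at a reduced gain:

$$\begin{aligned}u_i&=D_i\omega^*+\frac{\xi_i}{q_i\omega^*}-J_iK_i(s)(\omega_i-\omega^*),\\ \dot\xi&=-\mathcal L\xi-\varepsilon Q^{-1}[\omega]^{-1}(\omega-\mathbb 1\omega^*).\end{aligned}\tag{11}$$

Here $\mathcal L$ is the Laplacian of a connected undirected communication graph.

**Theorem 4.** *Fix the ICIs, their costs and their optimal injections. Let the $K_i$ be as in Lemma 3, for instance those constructed in Theorem 2 or 3. There is an $\varepsilon_0>0$, independent of the lines and of $\mathcal L$, such that for $0<\varepsilon<\varepsilon_0$ the controller (11) makes the secure equilibrium $(\bar\eta,\mathbb 1\omega^*,\bar\xi)$ locally exponentially stable whenever $\lambda_n\le\Omega^2$.*

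*Proof.* Let $Z=\operatorname{diag}(Z_i)$, which is bounded on $\overline{\mathbb C}_+$. A solution of the linearization proportional to $e^{st}$, with $s\in\overline{\mathbb C}_+$, satisfies

$$\tilde\omega=-Z\big(p-e^{-s\tau}M^{-1}Q^{-1}\tilde\xi\big).\tag{12}$$

If $s=0$, then $\tilde\omega=\mathbb 1\omega_0$. The equation for $\xi$ gives $\omega_0=0$ and $\tilde\xi=\mathbb 1\alpha$. By (12) and (b), $M_ip_i=\alpha/q_i$. Summing over $i$ gives $\alpha=0$ and $p=0$, so the solution vanishes.

If $s\ne0$, it suffices to show $\tilde\omega=0$. We have $Q^{-1}\tilde\xi=-S\tilde\omega$, where

$$S=\frac\varepsilon{\omega^*}Q^{-1}(sI+\mathcal L)^{-1}Q^{-1},\qquad S+S^{\mathsf H}\ge0,\qquad\|S\|=O(\varepsilon/|s|).$$

All constants here and below are independent of $L$ and $\mathcal L$. By (b), choose $s_0,c_0>0$ such that $M_i\operatorname{Re}(1/Z_i)\ge c_0$ for $|s|\le s_0$ and all $i$.

For $0<|s|\le s_0$, (12) gives

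$$\tilde\omega^{\mathsf H}\big(MZ^{-1}+L/s+e^{-s\tau}S\big)\tilde\omega=0 .$$

Since $|e^{-s\tau}-1|\le\tau|s|$, the real part of the left side is at least $(c_0-O(\varepsilon))\|\tilde\omega\|^2$. Hence $\tilde\omega=0$ for small $\varepsilon$.

For $|s|\ge s_0$, (12) gives $\tilde\omega=-(Z+O(\varepsilon))p$. Thus (4) holds with an additional term $O(\varepsilon)\|p\|^2$ on the left. The positive infimum in (c) absorbs this term for small $\varepsilon$. So $p=0$ and $\tilde\omega=0$. ∎

## IV. Numerical Example

Take two copies of the first inverter in [1], with $C_{\rm dc}=1$ mF, $v^*_{\rm dc}=1$ kV, $\bar P=10$ kW and $\omega^*=100\pi$ rad/s. We round $|V|$ to $300$ V. The smallest reactance in [1], $0.08$ ohm, gives the swing frequency $\Omega\approx841$ rad/s.

The conductance used in [1] is $G_{\rm dc}=0.1$ S. It dissipates $100$ kW, so the efficiency is $1/11$ and Theorem 2 imposes no limit.

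Now take $G_{\rm dc}=0.2$ mS. The efficiency is about $98\%$ and $a=9.8\ \mathrm s^{-1}$. The right side of (6) is about $539$. The left side is increasing and exceeds $660$ at $x=11$. Theorem 1 therefore gives the following limits.

| Range of the reactance | $(\nu^+-\nu^-)/2$ | No admissible controller covers the range if |
|---|---|---|
| $0.08$ to $0.15$ ohm | $113$ rad/s | $\tau\ge100$ ms |
| $0.08$ to $8$ ohm | $378$ rad/s | $\tau\ge30$ ms |

For all reactances above $0.08$ ohm, the equation $\Omega\tau=T^*$ suggests a critical delay near $10$ ms. This last figure is an asymptotic estimate and is not certified. All these numbers describe the phasor model of [1], which omits line dynamics that would matter at such swing frequencies.

## V. Conclusion

The guarantee of [1] holds for arbitrarily stiff lines because the DC source is instantaneous. With any source delay and an efficiency above one half, no fixed smooth time-invariant controller recovers it. For a common growth rate we found the exact range of swing frequencies that remains. We also showed that $\Omega_c\tau$ grows only logarithmically as $a\tau\downarrow0$, and that decentralized primary control with distributed secondary control covers the whole range.

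The results are local, and we have not bounded the order or the gain of the controllers. The exact threshold for unequal growth rates remains open, as do the limits of time-varying and adaptive control. The bounds assume the law $\omega=\kappa v_{\rm dc}$ and do not apply to designs that modify it, such as [17].
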